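# Learning Opinions in Social Networks Without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees the states of a few random nodes in a random social network and must infer the rest. Conitzer, Panigrahi and Zhang (2020) solved this problem for stable networks, up to a logarithmic factor. We remove the stability assumption. On every network of bounded width, our learner matches the best learner that is told the seed set and the population distribution, at an additive cost in samples that we determine up to a constant factor. For stable networks, we give a polynomial-time algorithm with optimal sample complexity at every error rate above the stability parameter.

## 1. Introduction

Suppose a health agency wants to know whom a warning has reached. The warning started with an unknown group of people and spread along random contacts. The agency can simulate the contacts, but it does not know which of them took place. It can also interview a few people at random.

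Conitzer et al. (2020) showed that few interviews suffice if the network is *stable*, meaning that two independent runs from the same starting group reach nearly the same people. They also showed that some unstable networks cannot be learned from few samples. However, instability is often harmless. A warning that either dies out or reaches everyone, with equal probability, is highly unstable, yet one interview tells us what happened.

This suggests separating two sources of difficulty. Some interviews would be needed even if the agency knew where the warning started. The others are the price of not knowing. We ask:

- How large is this price on an arbitrary network?
- On a stable network, what is the optimal number of samples, and can it be attained efficiently?

### 1.1. Our Results

The *width* of a directed graph is the largest number of nodes none of which reaches another. For an $(\varepsilon_0,\delta_0)$-stable network of expected width $d$, Conitzer et al. (2020, Theorem 4.1) achieve error $\varepsilon$ with failure probability $\delta$ from

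$$O\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right) \tag{1}$$

samples. Their proof takes $\varepsilon\ge24\varepsilon_0$ and $\delta\ge3\delta_0$.

Call a learner *informed* if it knows the seed set, the population distribution and the distribution of the network, but not the realized graph. Stability implies that an informed learner needs no samples. We allow it any number.

**Theorem 1.1 (Main Result, Informal).** *Consider any random network of width at most $d$. Suppose an informed learner achieves error $\varepsilon_0$ with failure probability $\delta_0$ from $k$ samples. Then for all $\varepsilon>\varepsilon_0$ and $\delta>\delta_0$, a learner that knows neither the seed set nor the population distribution achieves error $\varepsilon$ with failure probability $\delta$ from*

$$k+O\left(\frac{\varepsilon}{(\varepsilon-\varepsilon_0)^2}\left(d\log\Big(2+\frac kd+\frac{\varepsilon}{\varepsilon-\varepsilon_0}\Big)+\log\frac1{\delta-\delta_0}\right)\right)$$

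*samples. This bound, including the logarithm, is optimal up to a constant factor.*

In particular, (1) holds on every network of width at most $d$ once we add $O(k)$, where $k$ is the number of samples an informed learner needs for $(\varepsilon/2,\delta/2)$.

The algorithm behind Theorem 1.1 takes time exponential in the number of samples. For $\varepsilon>2\varepsilon_0$, we give another whose running time is $2^k$ times a polynomial. An exponential dependence on $k$ is unavoidable when the network is accessed by sampling. For stable networks we obtain polynomial time throughout, and the logarithm disappears.

**Theorem 1.2 (Stable Networks, Informal).** *For an $(\varepsilon_0,\delta_0)$-stable network of expected width $d$, and all $\varepsilon>\varepsilon_0$ and $\delta>\delta_0$, a polynomial-time algorithm needs only*

$$O\left(\frac{\varepsilon}{(\varepsilon-\varepsilon_0)^2}\Big(d+\log\frac1{\delta-\delta_0}\Big)\right)$$

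*samples. This is also optimal up to a constant factor.*

In the range covered by (1), this is $O((d+\log(1/\delta))/\varepsilon)$, which matches the lower bound of Conitzer et al. for deterministic networks. Our own lower bounds are worst-case over networks. They match both theorems for all $k\ge0$ and $0\le\varepsilon_0<\varepsilon\le1/10$, provided $0<2\delta_0\le\delta\le1/20$ and $d\ge C\log(1/\delta_0)$ for an absolute constant $C$.

### 1.2. Related Work

The closest work is that of Conitzer et al. (2020). The model, the identification of width with VC dimension, the minimum cut algorithm for empirical risk minimization (ERM), and the plan of aggregating ERMs over sampled graphs are theirs. Conitzer et al. (2022) study an extension in which nodes have features.

For a fixed hypothesis class, Hanneke (2016) found the optimal realizable sample complexity. Hanneke et al. (2024) and Asilis et al. (2025) studied the agnostic case in which the best hypothesis has small error. The latter paper uses only an ERM oracle and loses a factor of 2.1 in that error. Mathiasen et al. (2026) obtained the optimal bound with factor 1, by orienting an exponentially large cube.

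These learners could replace ERM on the sampled graphs of a stable network. What Theorem 1.2 adds is polynomial time all the way down to $\varepsilon_0$, together with a matching lower bound. They do not give Theorem 1.1: without stability, a sampled graph need not admit any good hypothesis, and the union of all the graphs' classes can have unbounded VC dimension.

We borrow several techniques.

- Our ERM analysis uses a penalized process, as in Liang et al. (2015) and Zhivotovskiy & Hanneke (2016).
- Rounding an averaged predictor by a validated threshold follows Mathiasen et al. (2026).
- Bounding the information in labels by counting labelings goes back to Shtarkov (1987) and Haussler et al. (1994). The passage from likelihood ratios to prediction error follows Yang & Barron (1999) and Zhang (2006).
- Counting unforced labels by a backward argument follows Wu et al. (2023) and Aden-Ali et al. (2023).
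- Our lower bounds embed the biased coin problem of Devroye & Lugosi (1995) in networks.

## 2. Preliminaries

We identify each set with its indicator function.

### 2.1. Concentration

We use the following standard form of the Chernoff bound.

**Lemma 2.1.** *Let $X_1,\dots,X_\ell\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the mean of $X_t$ given the past. For $\eta\in(0,1]$ and $x>0$, each of*

$$\sum_t X_t\le(1+\eta)\sum_t\mu_t+\frac x\eta,\qquad (1-\eta)\sum_t\mu_t\le\sum_tX_t+\frac x\eta$$

*holds with probability at least $1-e^{-x}$.*

*Proof.* The conditional mean of $e^{\pm\eta X_t}$ is at most $e^{(\pm\eta+\eta^2)\mu_t}$. Apply Markov's inequality to the resulting supermartingales. □

### 2.2. Social Network Analysis

A *network* is a distribution $\mathcal G$ over directed graphs on a set $V$ of $n$ nodes. Let $R_G(S)$ be the set of nodes reachable from $S$ in $G$, including $S$ itself. Sets of this form are called *closed* in $G$. We write $\mathrm{VC}(G)$ for the width of $G$. It can be computed in polynomial time by bipartite matching.

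Dilworth's theorem (1950), applied to the strongly connected components, partitions $V$ into $\mathrm{VC}(G)$ *chains*. A chain is a sequence in which each node reaches all later nodes. A closed set meets each chain in a suffix.

A graph is *consistent* with a labeled sequence of nodes if some closed set has those labels. Equivalently, no positive node reaches a negative node. Given such a sequence, the label of $u$ is *forced* to be 1 if a positive node reaches $u$, and forced to be 0 if $u$ reaches a negative node.

An *ERM in $G$* is a closed set that makes the fewest mistakes on a given labeled sequence. One minimum cut computation finds it (Conitzer et al., 2020, Lemma 4.1).

### 2.3. Learning Opinions in Social Networks

An *instance* consists of a network $\mathcal G$, a seed set $S_0\subseteq V$ and a distribution $\mathcal D$ on $V$. Nature draws $G^*\sim\mathcal G$, and the active nodes are $S_\infty=R_{G^*}(S_0)$. The algorithm receives $m$ samples $(u_i,o_i)$, where the $u_i\sim\mathcal D$ are independent of each other and of $G^*$, and $o_i=S_\infty(u_i)$. It may draw independent graphs from $\mathcal G$. It does not know $G^*$, $S_0$ or $\mathcal D$.

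For $f,f':V\to[0,1]$, let

$$\|f-f'\|=\mathbb E_{u\sim\mathcal D}|f(u)-f'(u)|,\qquad \mathrm{err}(f)=\|f-S_\infty\|.$$

The error of an average of such functions is the average of their errors. An algorithm *$(\varepsilon,\delta)$-learns* the instance if, with probability at least $1-\delta$, it outputs a set $H$ with $\mathrm{err}(H)\le\varepsilon$.

Throughout, $0\le\varepsilon_0<\varepsilon\le1$ and $0\le\delta_0<\delta\le1$. We put

$$\gamma=\varepsilon-\varepsilon_0,\qquad\beta=\delta-\delta_0,\qquad L=\ln\frac{10}\beta,\qquad\eta=\frac{\gamma}{C_0\varepsilon},$$

where $C_0\ge2$ is an absolute constant. Each algorithm specifies a number $\Lambda\ge L$ and reads samples in *blocks* of length

$$\ell=\left\lceil\frac{\Lambda}{\eta^2\varepsilon}\right\rceil,\qquad\text{so that}\qquad\frac{\Lambda}{\eta\ell}\le\eta\varepsilon. \tag{2}$$

We will prove error bounds of the form $\varepsilon_0+O(\eta\varepsilon)$, with a hidden constant that does not depend on $C_0$. For large enough $C_0$, such a bound is at most $\varepsilon$.

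## 3. Warmup: Deterministic Networks

We begin with two facts about a single graph. The first is that it has few consistent labelings.

**Lemma 3.1.** *Let $\mathrm{VC}(G)\le d$, and fix a sequence of $t$ nodes. At most $(1+t/d)^d$ labelings of the sequence are consistent with $G$. A family of consistent labelings with Hamming diameter at most $r$ has at most $(2e(1+r/d))^d$ members.*

*Proof.* Partition $V$ into $d$ chains, some possibly empty. On one chain, the consistent labelings are nested. So a labeling is determined by the vector counting its positive entries on each chain, and Hamming distance is the $\ell_1$ distance between these vectors.

If chain $j$ holds $t_j$ entries, there are at most $\prod_j(1+t_j)\le(1+t/d)^d$ vectors. An $\ell_1$ ball of radius $r$ in $\mathbb Z^d$ has at most $2^d\binom{\lfloor r\rfloor+d}{d}\le(2e(1+r/d))^d$ points. □

The second fact is that ERM loses no logarithmic factor, even when the target is not closed.

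**Lemma 3.2.** *Fix a graph $G$ and an arbitrary target $S_\infty\subseteq V$. Let $\tau$ be the least error of a closed set, and let $\hat H$ be an ERM in $G$ on $\ell$ samples. Then*

$$\mathbb E\exp\left(\frac{\eta\ell}{8}\Big((1-\eta)\,\mathrm{err}(\hat H)-(1+\eta)\tau\Big)\right)\le e^{3\,\mathrm{VC}(G)}.$$

*Proof.* Let $H^*$ be a closed set with error $\tau$, and let $\lambda=\eta/8$. For closed $H$, define

$$g_H=|H^*-S_\infty|-|H-S_\infty|,\qquad \pi(H)=8\lambda^2\ell\,\mathcal D(H\triangle H^*).$$

We have $\sum_i g_{\hat H}(u_i)\ge0$ and $\mathcal D(\hat H\triangle H^*)\le\mathrm{err}(\hat H)+\tau$. So the expectation in the lemma is at most

$$\mathbb E\exp\max_H\Big(\lambda\sum_{i\le\ell}\big(g_H(u_i)-\mathbb E_{\mathcal D}\,g_H\big)-\pi(H)\Big).$$

Now $g_H(u)$ is the indicator of $u\in H\triangle H^*$, times a sign that does not depend on $H$. Symmetrization with independent uniform signs $\xi_i$ therefore bounds the last display by $\Phi(\ell)$, where

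$$\Phi(t)=\mathbb E\exp\max_H\Big(2\lambda\sum_{i\le t}\xi_i\,\mathbb I[u_i\in H\triangle H^*]-\pi(H)\Big).$$

By Jensen's inequality, $\Phi$ is nondecreasing. Let $T$ be an independent Poisson variable with mean $\ell$. Since $\Pr[T\ge\ell]\ge1/2$, we get $\Phi(\ell)\le2\,\mathbb E\Phi(T)$.

The sums $X_u=\sum_{i\le T}\xi_i\mathbb I[u_i=u]$ are independent across nodes, and

$$\mathbb Ee^{4\lambda X_u}=e^{\ell\mathcal D(u)(\cosh4\lambda-1)}\le e^{16\lambda^2\ell\mathcal D(u)}.$$

Thus the variables $Y_u=e^{4\lambda X_u-16\lambda^2\ell\mathcal D(u)}$ are independent with means at most 1, and

$$\mathbb E\Phi(T)=\mathbb E\max_H\prod_{u\in H\triangle H^*}\sqrt{Y_u}.$$

The set $H^*$ cuts each chain into two parts. List each part outward from the cut. Then $H\triangle H^*$ meets each part in an initial segment.

The partial products of the $Y_u$ along one part form a nonnegative supermartingale starting at 1. Their maximum exceeds $x$ with probability at most $1/x$, so its square root has mean at most 2. The $2\,\mathrm{VC}(G)$ parts are independent. Hence $\Phi(\ell)\le2\cdot4^{\mathrm{VC}(G)}\le e^{3\mathrm{VC}(G)}$. □

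For $f:V\to[0,1]$, let $\mathrm{Round}(f)$ be the set of the form $\{u:f(u)>x\}$, $x\in\mathbb R$, that makes the fewest mistakes on a fresh block.

**Corollary 3.3.** *If $\mathrm{err}(f)\le\varepsilon_0+O(\eta\varepsilon)$, then $\mathrm{err}(\mathrm{Round}(f))\le\varepsilon_0+O(\eta\varepsilon)$ with probability at least $1-e^{-L}$.*

*Proof.* The candidates are the closed sets of the graph with an edge $(u,v)$ whenever $f(u)\le f(v)$. This graph has width 1. A uniform threshold $x\in[0,1]$ gives expected error $\mathrm{err}(f)$, so $\tau\le\mathrm{err}(f)$. Apply Lemma 3.2, Markov's inequality and (2). □

## 4. The General Case: Random Networks

### 4.1. Stability and Predictability of Networks

**Definition 4.1 (Stability; Conitzer et al., 2020).** A network is *$(\varepsilon_0,\delta_0)$-stable* with respect to $\mathcal D$ if, for every seed set $S_0$, with probability at least $1-\delta_0$ over $G^*$,

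$$\mathbb E_{G\sim\mathcal G}\,\mathrm{err}(R_G(S_0))\le\varepsilon_0. \tag{3}$$

The next definition formalizes the informed learner.

**Definition 4.2 (Predictability).** Let $k\ge0$ and $d\ge1$ be integers. An instance is *$(k,d,\varepsilon_0,\delta_0)$-predictable* if there is a map $A$ from $k$ labeled samples to functions $V\to[0,1]$ such that the event

$$\mathcal E=\Big\{\mathrm{VC}(G^*)\le d\ \text{ and }\ \mathrm{err}\big(A((u_i,o_i)_{i\le k})\big)\le\varepsilon_0\Big\}$$

has probability at least $1-\delta_0$. The map $A$ may depend on $\mathcal G$, $S_0$ and $\mathcal D$.

We make two remarks.

- For networks of width at most $d$, predictability is necessary for learning. Any algorithm that $(\varepsilon_0,\delta_0)$-learns the instance from $k$ samples supplies $A$, once we fix its best random choices.
- Stability is a case of $k=0$. The function $A=\mathbb E_GR_G(S_0)$ has error equal to the left side of (3). So a stable instance is $(0,d,\varepsilon_0,\delta_0+\Pr[\mathrm{VC}(G)>d])$-predictable.

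### 4.2. Obstacles to Learning in General Networks

We first show what no algorithm can do. The main point is that one or two chains can hide many independent bits about the seed set, although a known graph hides only one bit per chain in the sense of VC dimension.

**Theorem 4.1 (Lower Bounds).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/10$, $0<\delta_0<\delta\le1/20$, $k\ge0$ and $d\ge C\ln(1/\delta_0)$. For each statement below, there are a distribution $\mathcal D$ and a network of width at most $d$ for which it holds, even against algorithms that know both.*

*(a) The network is $(\varepsilon_0,\delta_0)$-stable, and $(\varepsilon,\delta)$-learning for all seed sets requires $\Omega(\varepsilon d/\gamma^2)$ samples.*

*(b) $(\varepsilon,\delta)$-learning for all seed sets that give $(k,d,\varepsilon_0,\delta_0)$-predictable instances requires*

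$$\Omega\left(k+\frac{\varepsilon d}{\gamma^2}\log\Big(2+\frac kd+\frac\varepsilon\gamma\Big)\right)\ \text{samples.}$$

Letting $\gamma\to0$ in (a) shows that no sample bound independent of $n$ can guarantee error $\varepsilon_0$ itself.

*Proof of Theorem 4.1.* A *region* is a set of $W$ nodes of equal mass under $\mathcal D$. We take $W$ large, and $o(1)$ refers to $W\to\infty$ with all other parameters fixed.

**Lemma 4.2.** *Consider $J$ disjoint regions, each of mass $\alpha/J$. Let $b\in(0,1]$, and let $\sigma\in\{\pm1\}^J$ be uniform. Suppose that, given $\sigma$, the nodes of the regions are active independently, with probability $(1+b\sigma_r)/2$ in region $r$. Suppose all other nodes of positive mass have fixed states. If $m\le J/(20000\,\alpha b^2)$ and $W$ is large enough, then every algorithm has error greater than $\alpha(1-b/4)/2$ with probability at least $1/7$.*

*Proof.* Let $x_r$ be the average of $2H-1$ over region $r$, where $H$ is the output. Put $X=\frac1J\sum_r\sigma_rx_r$.

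Compare with the experiment in which the labels in the regions are fair coins independent of $\sigma$. In that experiment, $\mathbb Ee^{tX}\le e^{t^2/(2J)}$ for all $t$. Each distinct sampled node in a region contributes at most $b^2$ to the Kullback–Leibler divergence of the true law of $(\sigma,\text{samples})$ from the comparison law. So the divergence is at most $m\alpha b^2$. The Donsker–Varadhan inequality gives, in the true experiment,

$$\mathbb EX\le\inf_{t>0}\Big(\frac{m\alpha b^2}{t}+\frac t{2J}\Big)=\sqrt{\frac{2m\alpha b^2}{J}}\le\frac1{100}.$$

Since $X\ge-1$, it follows that $\Pr[X<1/5]\ge1-1.01/1.2>0.15$. Given $\sigma$ and the samples, the unsampled labels are still independent with their original means. So the error on the regions is $\alpha(1-bX)/2+o(1)$ with probability $1-o(1)$. □

Set

$$b=\min\{1,12\gamma/\varepsilon\},\qquad\alpha=\frac{2\varepsilon}{1-b/4}\le\frac{8\varepsilon}3.$$

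Lemma 4.2 then says that error $\varepsilon$ requires $\Omega(\varepsilon J/\gamma^2)$ samples. We will apply it to random seed sets; by averaging, each algorithm then fails for some fixed seed set. If $b<1$, then

$$\alpha(1-b/3)/2=\varepsilon-\alpha b/24\le\varepsilon_0. \tag{4}$$

A predictor that knows $\sigma$ and the fixed states has error $\alpha(1-b)/2+o(1)$, and error exactly 0 if $b=1$. In either case, its error is at most $\varepsilon_0$ with probability $1-o(1)$.

In each construction, every node is assigned a chain and a rank. There is an edge $(u,v)$ when $u$ and $v$ share a chain and $\mathrm{rank}(u)\ge\mathrm{rank}(v)$. *Markers* are nodes of mass zero that serve as seeds. Any unused mass goes to one isolated node. Let $d'=\lfloor(d-1)/10\rfloor$.

**Construction 1: one bit per chain.** Take $d-1$ chains. Chain $r$ holds a region of mass $\alpha/(d-1)$, a marker $s_r^-$ of rank 0 and a marker $s_r^+$ of rank 1. Given a parameter $B$, each region node independently receives rank 0, 1 or 2 with probabilities $(1-B)/2$, $B$ and $(1-B)/2$.

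With $B=b$ and seed set $\{s_r^{\sigma_r}\}_r$, the instance is predictable without samples. Lemma 4.2 gives the bound $\Omega(\varepsilon d/\gamma^2)$ for part (b).

We now prove (a). If $b>1/24$, then $\gamma=\Theta(\varepsilon)$. The network with $B=1$ is deterministic, hence stable. Using it with bias 1 and total mass $8\varepsilon/3$ in Lemma 4.2 gives $\Omega(d/\varepsilon)$, as required.

If $b\le1/24$, let the network choose $B\in\{b,1\}$ by one fair coin. Conditioning on $B=b$, an algorithm with too few samples fails with probability at least $1/14>\delta$. It remains to check stability for an arbitrary seed set.

Let $\chi=2S_\infty-1$. Let $\rho_r$ be the average of $\chi(u)\,\mathbb E\chi(u)$ over region $r$, and let $\bar\rho$ be the average of the $\rho_r$. The left side of (3) equals $\alpha(1-\bar\rho)/2$. By (4), it suffices to show $\bar\rho\ge b/3$. With probability $1-o(1)$, the rank frequencies in all regions are within $o(1)$ of their means given $B$. Assume this, and consider two kinds of regions.

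- Suppose region $r$ contains no seed. If neither of its markers is a seed, then $\rho_r=1$. Otherwise $\rho_r=B(1+b)/2+o(1)\ge b/2$.
- Suppose region $r$ contains a seed $v_r$. Its unseeded nodes have a common value $\mathbb E\chi(u)\ge(1-b)/2\ge1/4$, because they are active whenever $B=1$ or their rank is 0. The average of $\chi$ over the region is at least $-b-o(1)$, so $\rho_r\ge-b-o(1)$. If $B=1$ or $v_r$ has rank 2, then the whole region is active and $\rho_r\ge1/4$.

If at most a tenth of the regions contain seeds, then $\bar\rho\ge0.45b-0.1b-o(1)\ge b/3$. Otherwise, note that given $B$, the events "$B=1$ or $v_r$ has rank 2" are independent and have probability at least $23/48$. With probability $1-e^{-\Omega(d)}$, at least a third of them occur. Then the regions containing seeds have average $\rho_r$ at least $1/12-b\ge b/2$, so again $\bar\rho\ge b/3$. The total exceptional probability is at most $\delta_0$ for large $C$ and $W$. This proves (a).

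**Construction 2: the factor $\log(\varepsilon/\gamma)$.** Let $N=2^K$ be the largest power of two with $4bN\le1$, and suppose $N\ge2$. Fix a bijection $\sigma:[N]\to\{\pm1\}^K$.

Take $d'$ pairs of chains. Each chain has one marker of every rank in $[N]$. Pair $i$ holds regions $(i,a)$ for $a\in[K]$, each of mass $\alpha/(d'K)$. Every node of region $(i,a)$ independently joins one of the two chains by a fair coin and draws a rank in $[N+1]$. In the second chain, the rank is uniform. In the first,

$$\Pr[\mathrm{rank}\le j]=\frac j{N+1}+b\,\sigma_a(j)\qquad(j\in[N]).$$

This is a valid distribution function because $2b\le1/(N+1)$.

For independent uniform $j_i\in[N]$, seed the marker of rank $j_i$ in the first chain of pair $i$, and the marker of rank $N+1-j_i$ in the second. A node of region $(i,a)$ is then active with probability $(1+b\sigma_a(j_i))/2$. The instance is predictable without samples, and Lemma 4.2 applies with $J=d'K$.

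**Construction 3: the factor $\log(k/d)$.** Now let $N=2^K$ be the largest power of two with $N\le\min\{k/(30d),1/(2\alpha)\}$, and suppose $N\ge2$. Fix bijections $\iota:\mathbb F_N\to[N]$ and $\sigma:\mathbb F_N\to\{\pm1\}^K$.

We need a linear code $\mathcal C\subseteq\mathbb F_N^{10d'}$ of dimension at least $d'$ and distance greater than $d'$. The usual Gilbert–Varshamov argument provides one. There are at most $\binom{10d'}{d'}N^{d'}\le N^{6d'}$ nonzero words of weight at most $d'$, and each lies in the kernel of a random $9d'\times10d'$ matrix with probability $N^{-9d'}$. Fix a set $I$ of $d'$ coordinates on which a uniform codeword is uniformly distributed.

The network draws a uniform $g\in\mathcal C$ and has $10d'$ chains. Chain $i$ contains:

- nodes $z_{i,1},\dots,z_{i,N}$, where $z_{i,j}$ has rank $j$ and mass $1/(20d'N)$;
- markers $v_{i,x}$ for $x\in\mathbb F_N$, where $v_{i,x}$ has rank $\iota(x+g_i)$;
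- if $i\in I$, regions $(i,j,a)$ for $j\in[N]$ and $a\in[K]$, each of mass $\alpha/(d'K)$.

The mass used is $1/2+\alpha N\le1$. Let $v_{i,x}$ be the marker of rank $j$. Each node of region $(i,j,a)$ independently has rank $j$ with probability $(1+b\sigma_a(x))/2$, and rank $j+1$ otherwise.

For a uniform $s\in\mathcal C$, use the seed set $\{v_{i,s_i}\}_i$. Put $h_i=\iota(s_i+g_i)$. Regions with $j<h_i$ are wholly active, and those with $j>h_i$ are wholly inactive. Nodes of region $(i,h_i,a)$ are active with probability $(1+b\sigma_a(s_i))/2$. The codeword $s+g$ is independent of $s$. Conditioning on it, Lemma 4.2 applies with $J=d'K$.

To check predictability, observe that $h_i$ is revealed once we sample $z_{i,h_i}$ and, if it exists, $z_{i,h_i+1}$. There are at most $20d'$ such nodes. The probability that $k$ samples miss at least $d'$ of them is at most

$$2^{20d'}e^{-k/(20N)}\le2^{20d'}e^{-15d'}\le e^{-d'}\le\delta_0/2.$$

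Otherwise the distance of the code determines $s+g$. An informed learner also knows $s$, so it knows all the signs and all the fixed states.

**Construction 4: the term $k$.** We may assume $k\ge d$, since otherwise Construction 1 already gives $\Omega(k)$. Let $\mathcal D$ be uniform on $W$ nodes. Choose $T=2^{\lfloor k/2\rfloor}$ independent uniform subsets of them. With probability $1-o(1)$, all pairwise distances are $1/2+o(1)$; fix such a choice.

The network has one chain. It picks one of the $T$ sets uniformly, gives rank 0 to that set and to a seeded marker, and gives rank 1 to all other nodes. Then $k$ labels identify the set except with probability $T(1/2+o(1))^k\le\delta_0$.

On the other hand, fix the sampled nodes and the coins of an algorithm that uses $m$ labels. It has at most $2^m$ possible outputs, and each is within $\varepsilon$ of at most one of the sets. So it succeeds with probability at most $2^m/T$, which forces $m=\Omega(k)$.

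**Combining the bounds.** The best of the four constructions gives

$$\Omega\left(k+xd\log\Big(2+\min\Big\{\frac kd,\frac1\varepsilon\Big\}+\frac\varepsilon\gamma\Big)\right),\qquad x=\frac\varepsilon{\gamma^2}=\frac1\varepsilon\Big(\frac\varepsilon\gamma\Big)^2.$$

This is (b) when $k/d\le1/\varepsilon$. When $k/d>1/\varepsilon$, the logarithm above is $\Omega(\log x)$, and (b) follows from $xd\ln(k/d)\le k+xd\ln x$. □

The last construction also limits the running time.

**Proposition 4.3.** *Let $\delta_0>0$, $k\ge2\log_2(2/\delta_0)$ and $\varepsilon,\delta\le1/10$. Suppose an algorithm $(\varepsilon,\delta)$-learns all $(k,1,0,\delta_0)$-predictable instances from a number of labels independent of $n$, and accesses $\mathcal G$ only by sampling. Then in the worst case it draws more than $2^{\lfloor k/2\rfloor-1}$ graphs.*

*Proof.* Use Construction 4 with the $T$ sets left random. The instance is predictable with probability $1-o(1)$. An algorithm that draws at most $T/2$ graphs misses the index of $G^*$ with probability at least $1/2$. In that case, the unsampled labels are fair coins given all it has seen, so its error is $1/2-o(1)$ with probability $1-o(1)$. □

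### 4.3. Efficient Algorithm for Stable Networks

Algorithm 1 is the algorithm of Conitzer et al. with the majority vote replaced by a learned threshold.

> **Algorithm 1: Learning in stable networks**
>
> Parameters: $\Lambda=\mathbb E_{G\sim\mathcal G}[\mathrm{VC}(G)]+L$ and $\theta=\lceil L/(\eta^2\varepsilon)\rceil$.
>
> 1. Draw $G_1,\dots,G_\theta\sim\mathcal G$.
> 2. On one common block, compute an ERM $H_j$ in each $G_j$.
> 3. Return $\mathrm{Round}(f)$, where $f=\frac1\theta\sum_jH_j$.

**Theorem 4.4 (Learning Opinions, the Stable Case).** *If $\mathcal G$ is $(\varepsilon_0,\delta_0)$-stable with respect to $\mathcal D$, then for every seed set, Algorithm 1 $(\varepsilon,\delta)$-learns the instance from*

$$m=O\left(\frac\varepsilon{\gamma^2}\Big(\mathbb E_{G\sim\mathcal G}[\mathrm{VC}(G)]+\log\frac1\beta\Big)\right)$$

*samples, in time $\mathrm{poly}(n,m)$.*

*Proof.* The algorithm uses $2\ell$ samples and $\theta\le\ell$ minimum cuts. Condition on a graph $G^*$ satisfying (3), and let

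$$Y_j=\min\left\{1,\ (1+\eta)\,\mathrm{err}(R_{G_j}(S_0))+\frac{24\,\mathrm{VC}(G_j)}{\eta\ell}\right\}.$$

These variables are independent. By (2) and (3), their mean is at most $\varepsilon_0+25\eta\varepsilon$. By Lemma 2.1, their average $\bar Y$ is at most $\varepsilon_0+O(\eta\varepsilon)$, except with probability $e^{-L}$.

Now fix the sampled graphs. For each $j$,

$$\mathbb E\exp\Big(\frac{\eta\ell}8\big((1-\eta)\,\mathrm{err}(H_j)-Y_j\big)\Big)\le1.$$

This is trivial if $Y_j=1$, and follows from Lemma 3.2 otherwise. By convexity of the exponential, the same inequality holds with $f$ and $\bar Y$ in place of $H_j$ and $Y_j$. So except with probability $e^{-L}$,

$$(1-\eta)\,\mathrm{err}(f)\le\bar Y+\frac{8L}{\eta\ell}.$$

Corollary 3.3 completes the error bound. The failure probability is at most $\delta_0+3e^{-L}\le\delta$. □

### 4.4. Optimal Algorithm for Arbitrary Networks

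An informed learner could keep exactly the graphs that produce the observed labels from $S_0$. We cannot run this test. Instead we keep the graphs that produce those labels from *some* seed set, and let them vote. By Lemma 3.1, each graph passes the weaker test for only a few label sequences. This will ensure that the graphs we should have kept retain enough of the weight.

> **Algorithm 2: Learning in arbitrary networks**
>
> Parameters: $\Lambda=d\ln(2+k/d+1/\eta)+L$, $t_0=k+\ell$, $t_1=k+2\ell$ and $\theta=\lceil2^{t_1+2}e^L\rceil$.
>
> 1. Draw $\theta$ graphs from $\mathcal G$. Give weight 1 to those that have width at most $d$ and are consistent with the first $t_0$ samples. Give weight 0 to the rest.
> 2. For $t=t_0+1,\dots,t_1$:
>    - Each graph of positive weight votes on every node $u$. Its vote is the label of $u$ forced by the first $t-1$ samples, or $1/2$ if no label is forced.
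>    - Let $q_t(u)$ be the weighted average vote, or $1/2$ if all weights are zero. Let $H_t=\{u:q_t(u)>1/2\}$.
>    - Read $(u_t,o_t)$. If a graph voted $v$ on $u_t$, multiply its weight by $v$ if $o_t=1$, and by $1-v$ if $o_t=0$.
> 3. Return $\mathrm{Round}(f)$, where $f=\frac1\ell\sum_tH_t$.

A graph loses all its weight as soon as it becomes inconsistent, so the votes are well defined.

**Theorem 4.5 (Learning Opinions, the General Case).** *Algorithm 2 $(\varepsilon,\delta)$-learns every $(k,d,\varepsilon_0,\delta_0)$-predictable instance from*

$$m=k+3\ell=k+O\left(\frac\varepsilon{\gamma^2}\left(d\log\Big(2+\frac kd+\frac\varepsilon\gamma\Big)+\log\frac1\beta\right)\right)$$

*samples.*

Before the proof, we record a consequence. Fix any network of width at most $d$, and let $\varepsilon,\delta\le1/2$. Let $m^*(\varepsilon,\delta)$ be its sample complexity and $k^*(\varepsilon,\delta)$ its sample complexity for informed learners, both in the worst case over $S_0$ and $\mathcal D$. Then

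$$k^*(\varepsilon,\delta)\le m^*(\varepsilon,\delta)\le O\left(k^*\Big(\frac\varepsilon2,\frac\delta2\Big)+\frac{d\log(1/\varepsilon)+\log(1/\delta)}\varepsilon\right).$$

Here we used $\frac d\varepsilon\ln\frac kd\le k+\frac d\varepsilon\ln\frac1\varepsilon$.

*Proof of Theorem 4.5.* Let $A$ and $\mathcal E$ be as in Definition 4.2. Sums and products over $t$ range over $t_0<t\le t_1$. We write $o_{\le t}=(o_1,\dots,o_t)$.

We compare the algorithm with an informed Bayesian predictor that is also told whether $\mathcal E$ holds. For $t\ge k$, let $\mathcal F_t$ be generated by the sampled graphs, the indicator of $\mathcal E$ and the first $t$ samples. For $t>k$, define

$$p_t(u)=\Pr[u\in S_\infty\mid\mathcal F_{t-1}].$$

The event $\mathcal E$ depends only on $G^*$ and $u_1,\dots,u_k$. So $u_t$ is independent of $(G^*,\mathcal F_{t-1})$, and $\Pr[o_t=1\mid\mathcal F_{t-1},u_t]=p_t(u_t)$. Let $\hat p_t$ be $p_t(u_t)$ if $o_t=1$, and $1-p_t(u_t)$ otherwise. Define $\hat q_t$ from $q_t$ in the same way.

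Given the sampled nodes and a string $y\in\{0,1\}^t$ with $t\ge k$, write $A_y=A((u_i,y_i)_{i\le k})$. Let

$$\Gamma(y)=\big\{G:\ \mathrm{VC}(G)\le d,\ \ \|A_y-R_G(S_0)\|\le\varepsilon_0,\ \ R_G(S_0)(u_i)=y_i\text{ for all }i\le t\big\},$$

and let $P(y)=\Pr_{G\sim\mathcal G}[G\in\Gamma(y)]$. Note that $G^*\in\Gamma(y)$ exactly when $\mathcal E$ holds and $o_{\le t}=y$. Let $Z_t$ be the total weight after $t$ samples. On $\mathcal E$, provided $Z_{t_1}>0$,

$$\prod_t\hat p_t=\frac{P(o_{\le t_1})}{P(o_{\le t_0})},\qquad\prod_t\hat q_t=\frac{Z_{t_1}}{Z_{t_0}}. \tag{5}$$

**Lemma 4.6.** *Outside an event of probability $5e^{-L}$, if $\mathcal E$ holds then $\sum_t\ln(\hat p_t/\hat q_t)\le O(\Lambda)$.*

*Proof.* We bound $Z_{t_0}$ from above and $Z_{t_1}$ from below.

*The initial weight.* Call $y\in\{0,1\}^{t_0}$ *good* if

$$\sum_{i=k+1}^{t_0}|y_i-A_y(u_i)|\le3\varepsilon\ell.$$

Given $G^*$ and $u_1,\dots,u_k$ satisfying $\mathcal E$, the terms of this sum for $y=o_{\le t_0}$ are independent with mean at most $\varepsilon_0$. Since $L\le\varepsilon\ell$, Lemma 2.1 with parameter 1 shows that $o_{\le t_0}$ is good except with probability $e^{-L}$.

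Two good strings that agree in their first $k$ entries differ in at most $6\varepsilon\ell$ entries. By both parts of Lemma 3.1, a graph of width at most $d$ is consistent with at most

$$M=(1+k/d)^d\big(2e(1+6\varepsilon\ell/d)\big)^d$$

good strings. As $\varepsilon\ell\le2\Lambda/\eta^2$, we have $d\ln(1+6\varepsilon\ell/d)\le2d\ln(1/\eta)+12\Lambda$. Hence $\ln M=O(\Lambda)$.

Fix the sampled nodes, and take the expectation over $G^*$ and the sampled graphs:

$$\mathbb E\left[\frac{Z_{t_0}}{\theta P(o_{\le t_0})}\,\mathbb I[\mathcal E,\ o_{\le t_0}\text{ good}]\right]\le\sum_{y\text{ good}}\Pr_{G}\big[\mathrm{VC}(G)\le d,\ G\text{ consistent with }y\big]\le M.$$

By Markov's inequality, outside a further event of probability $e^{-L}$,

$$Z_{t_0}\le e^LM\,\theta P(o_{\le t_0}). \tag{6}$$

*Few labels are unforced in $G^*$.* Fix $G^*$ of width at most $d$. In any sequence labeled by $S_\infty$, at most $2d$ entries have labels that are not forced by the other entries. Indeed, among such entries no positive one reaches another positive one, and no negative one reaches another negative one.

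Let $I_t$ indicate that $o_t$ is not forced by samples $k+1,\dots,t-1$. Reveal the multiset $\{u_{k+1},\dots,u_{t_1}\}$, and then reveal $u_{t_1},u_{t_1-1},\dots$ in this order. At its turn, $u_t$ is uniform among the $t-k\ge\ell$ remaining entries, and revealing it determines $I_t$. So $I_t$ has conditional mean at most $2d/\ell$. By Lemma 2.1, $\sum_tI_t\le U:=4d+L$ except with probability $e^{-L}$.

*The final weight.* Fix the sampled nodes again. For $y\in\{0,1\}^{t_1}$, let $\Gamma'(y)$ consist of the graphs in $\Gamma(y)$ in which at most $U$ of the labels $y_{t_0+1},\dots,y_{t_1}$ are unforced by earlier labels. Let $P'(y)$ be its probability under $\mathcal G$. Outside the exceptional event of the previous step, $\mathcal E$ implies $G^*\in\Gamma'(o_{\le t_1})$.

We exclude two more events. First, the probability that $G^*\in\Gamma'(y)$ for some $y$ with $P'(y)<e^{-L}P(y)$ is at most $e^{-L}\sum_yP(y)\le e^{-L}$.

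Second, let $B_y$ count the sampled graphs in $\Gamma'(y)$. It is binomial and independent of $G^*$. By Chebyshev's inequality, the probability that $G^*\in\Gamma'(y)$ for some $y$ with $B_y<\theta P'(y)/2$ is at most

$$\sum_{y:P'(y)>0}P'(y)\cdot\frac4{\theta P'(y)}\le\frac{2^{t_1+2}}\theta\le e^{-L}.$$

Every sampled graph in $\Gamma'(o_{\le t_1})$ ends with weight at least $2^{-U}$. So outside the excluded events,

$$Z_{t_1}\ge2^{-U-1}e^{-L}\,\theta P(o_{\le t_1})>0. \tag{7}$$

Combining (5), (6) and (7) gives $\sum_t\ln(\hat p_t/\hat q_t)\le\ln M+2L+(U+1)\ln2=O(\Lambda)$. □

Next we show that the two predictors are close on average. For $p,q\in[0,1]$, let

$$h(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$$

be the squared Hellinger distance. It satisfies $h(p,q)\ge(p-q)^2/4$. Put $\Delta_t=\mathbb E_{u\sim\mathcal D}\,h(p_t(u),q_t(u))$. Then

$$\mathbb E\Big[\sqrt{\hat q_t/\hat p_t}\ \Big|\ \mathcal F_{t-1}\Big]=1-\Delta_t\le e^{-\Delta_t}.$$

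So $\prod_te^{\Delta_t}\sqrt{\hat q_t/\hat p_t}$ has mean at most 1. By Markov's inequality and Lemma 4.6, outside one more event of probability $e^{-L}$, $\mathcal E$ implies

$$\sum_t\Delta_t\le L+\frac12\sum_t\ln\frac{\hat p_t}{\hat q_t}\le O(\Lambda). \tag{8}$$

The next lemma converts this closeness into a bound on mistakes.

**Lemma 4.7.** *If a label is 1 with probability $p$, then the prediction $\mathbb I[q>1/2]$ is wrong with probability at most $(1+\eta)\min\{p,1-p\}+18\,h(p,q)/\eta$.*

*Proof.* This is clear if the prediction is a most likely label. Otherwise, let $z=|p-1/2|$, so that $|p-q|\ge z$. Then

$$\Big(\frac12+z\Big)-(1+\eta)\Big(\frac12-z\Big)\le3z-\frac\eta2\le\frac{9z^2}{2\eta}\le\frac{18\,h(p,q)}\eta.\qquad\square$$

Let $a=A_{o_{\le k}}$. Both $a$ and $\mathcal E$ are $\mathcal F_{t-1}$-measurable. Therefore, on $\mathcal E$,

$$\mathbb E_{\mathcal D}\min\{p_t,1-p_t\}\le\mathbb E_{\mathcal D}\big[p_t(1-a)+(1-p_t)a\big]=\mathbb E[\mathrm{err}(a)\mid\mathcal F_{t-1}]\le\varepsilon_0.$$

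Let $X_t=\mathbb I[H_t(u_t)\ne o_t]$. By Lemma 4.7, on $\mathcal E$,

$$\mathbb E[X_t\mid\mathcal F_{t-1}]\le(1+\eta)\varepsilon_0+18\Delta_t/\eta.$$

Lemma 2.1, (8) and (2) now give, outside one more event of probability $e^{-L}$,

$$\frac1\ell\sum_tX_t\le(1+\eta)^2\varepsilon_0+O\Big(\frac\Lambda{\eta\ell}\Big)\le\varepsilon_0+O(\eta\varepsilon).$$

It remains to pass from observed mistakes to the error against the realized outcome. Enlarge the filtration by revealing $G^*$ at the start. The conditional mean of $X_t$ is now $\mathrm{err}(H_t)$. By the second inequality of Lemma 2.1, except with probability $e^{-L}$,

$$(1-\eta)\,\mathrm{err}(f)\le\frac1\ell\sum_tX_t+\frac L{\eta\ell}.$$

So $\mathrm{err}(f)\le\varepsilon_0+O(\eta\varepsilon)$, and Corollary 3.3 gives the same bound for the output.

We have excluded the complement of $\mathcal E$ and nine events of probability at most $e^{-L}$ each. The failure probability is at most $\delta_0+9e^{-L}\le\delta$. This concludes the proof of Theorem 4.5. □

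### 4.5. A Faster Algorithm

If we accept a factor of 2 in $\varepsilon_0$, it is enough to test consistency on the first $k$ samples. In this subsection, assume $\varepsilon>2\varepsilon_0$ and redefine $\gamma=\varepsilon-2\varepsilon_0$, with $\eta$ and $\ell$ changed accordingly.

> **Algorithm 3: Filtering followed by ERM**
>
> Parameters: $\Lambda=d\ln(3+k/d)+L$, $\theta=\lceil2^ke^L\rceil$ and $J=\lceil(1+k/d)^de^L\rceil$.
>
> 1. Draw $\theta$ graphs. Call a graph *eligible* if it has width at most $d$ and is consistent with the first $k$ samples. Keep the first $J$ eligible graphs, or all of them if there are fewer.
> 2. On one common block, compute an ERM in each kept graph.
> 3. Return the ERM with the fewest mistakes on a fresh block, or $\emptyset$ if no graph was kept.

**Theorem 4.8.** *Algorithm 3 $(\varepsilon,\delta)$-learns every $(k,d,\varepsilon_0,\delta_0)$-predictable instance from*

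$$m=k+O\left(\frac{\varepsilon}{(\varepsilon-2\varepsilon_0)^2}\left(d\log\Big(2+\frac kd\Big)+\log\frac1\beta\right)\right)$$

*samples, in time $2^k\,\mathrm{poly}(n,m)/\beta$.*

*Proof.* The sample and time bounds follow from the parameters. Fix $u_1,\dots,u_k$, and define $\Gamma(y)$ and $P(y)$ for $y\in\{0,1\}^k$ as in Section 4.4. Let $\mu(y)$ be the probability that a sampled graph is eligible when the labels are $y$. Every graph in $\Gamma(y)$ is eligible, and $\sum_y\mu(y)\le(1+k/d)^d$ by Lemma 3.1.

Extend the sampled graphs to an infinite independent sequence. If $P(y)>0$, the first graph in $\Gamma(y)$ has expected position $1/P(y)$ in this sequence, and expected position $\mu(y)/P(y)$ among the eligible graphs. The event that $\mathcal E$ holds and $o_{\le k}=y$ has probability $P(y)$. So the two positions for $y=o_{\le k}$, restricted to $\mathcal E$, have expectations at most $2^k$ and $(1+k/d)^d$.

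By Markov's inequality, outside events of total probability $2e^{-L}$, $\mathcal E$ implies that some $G\in\Gamma(o_{\le k})$ is kept. Both $R_G(S_0)$ and $S_\infty$ are within $\varepsilon_0$ of $A_{o_{\le k}}$, so $\mathrm{err}(R_G(S_0))\le2\varepsilon_0$. The first such $G$ is independent of the two blocks. By Lemma 3.2, its ERM has error at most $2\varepsilon_0+O(\eta\varepsilon)$, except with probability $e^{-L}$.

On the last block, apply the first inequality of Lemma 2.1 to this ERM with $x=L$. Apply the second to every candidate with $x=L+\ln J=O(\Lambda)$. By (2), the selected candidate has error at most $2\varepsilon_0+O(\eta\varepsilon)\le\varepsilon$. The failure probability is at most $\delta_0+5e^{-L}\le\delta$. □

## 5. Conclusion and Future Research

On a network of bounded width, opinions can be learned from few samples whenever a learner that knows the seed set can learn them from few samples. We determined the additional cost up to a constant factor, both for arbitrary networks and for stable ones.

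Several questions remain. We do not know whether the guarantee of Theorem 4.5 can be achieved in time $2^{O(k)}$ times a polynomial when $\varepsilon_0<\varepsilon\le2\varepsilon_0$. Our lower bounds assume $d\ge C\log(1/\delta_0)$, and better rates may be possible when $\delta_0$ is much smaller. Finally, Proposition 4.3 concerns only sampling access, so it leaves open polynomial-time algorithms for explicitly described networks such as independent cascades.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

Asilis, J., Høgsgaard, M. M., and Velegkas, G. On agnostic PAC learning in the small error regime. In *NeurIPS*, 2025.

Conitzer, V., Panigrahi, D., and Zhang, H. Learning opinions in social networks. In *ICML*, 2020.

Conitzer, V., Panigrahi, D., and Zhang, H. Learning influence adoption in heterogeneous networks. In *AAAI*, 2022.

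Devroye, L. and Lugosi, G. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28(7), 1995.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1), 1950.

Hanneke, S. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

Hanneke, S., Larsen, K. G., and Zhivotovskiy, N. Revisiting agnostic PAC learning. In *FOCS*, 2024.

Haussler, D., Kearns, M., and Schapire, R. E. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

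Wu, C., Heidari, M., Grama, A., and Szpankowski, W. Expected worst case regret via stochastic sequential covering. *Transactions on Machine Learning Research*, 2023.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.
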